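# A Smoothed Functional Algorithm with Lattice Cauchy Perturbations: Exact Asymptotic Minimax Error and the Necessity of Heavy Tails for Infinitely Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best perturbation distribution for locating the minimizer of an infinitely smooth function from $n$ noisy function values. The dimension $d$ is arbitrary but fixed, and the derivatives of each order $k\ge2$ obey a known bound $M_k$. The objective may be non-convex, provided that it grows quadratically around a global minimizer lying in a known ball.

Under independent Gaussian noise of variance $\sigma^2$, and at objectives in the interior of this class, the local asymptotic minimax mean-squared error over all sequential algorithms is $\sigma^2\tau_n^2\nu(H^{-1})^2/n$. Here $\tau_n=\inf_{k\ge2}(M_k\sqrt n/\sigma)^{1/k}$, $H$ is the Hessian at the minimizer, and $\nu$ is a nuclear norm. A smoothed functional algorithm attains this error with perturbation lengths that follow a lattice version of the Cauchy distribution.

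This distribution is forced on every efficient algorithm that has a limiting distribution of perturbation lengths. An algorithm whose perturbations have a light-tailed limit, with no atom at zero, misses even the optimal rate. For gradient estimation from i.i.d. perturbations at a single scale, over band-limited, analytic or Gevrey classes, we find the exact order of the loss. It is bounded for Cauchy perturbations, $(\log n)^{d/2}$ for Gaussian ones, and $(\log n)^d$ for truncated Cauchy ones.

## 1 Introduction

We study the stochastic optimization (SO) problem

$$\text{Find } x_f=\arg\min_{x\in\mathbb R^d}\big\{f(x)=\mathbb E\,F(x,\xi)\big\},\tag{1}$$

where only noisy measurements $F(x,\xi)$ are available. An algorithm chooses points $X_1,\dots,X_n$ sequentially, possibly at random, and then returns an estimate $\hat x_n$ of $x_f$.

The classical methods differ mainly in how they perturb the current iterate. Kiefer and Wolfowitz [13] use coordinate directions. Random directions stochastic approximation (RDSA) uses the sphere [15], and simultaneous perturbation stochastic approximation (SPSA) uses random signs [21]. Smoothed functional (SF) schemes use Gaussian vectors (GSF) [12] or Cauchy vectors [22]. These choices are usually compared through the asymptotic mean-squared error (AMSE) [5].

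Mondal, Prashanth and Bhatnagar [18] proposed an SF scheme with Cauchy perturbations truncated to a ball (TCSF). They argued that, with common tuning constants, its AMSE improves on those of GSF and SPSA. Their work raises three questions. What is the smallest AMSE that any algorithm can have? Is there a real advantage in Cauchy perturbations? What does truncation cost? We answer all three for infinitely smooth objectives.

**Our contributions.** Throughout, $d$ is fixed, $n\to\infty$, and the derivative bounds $M_k$ are known. The lower bounds are for Gaussian noise. Results (a)–(c) assume quadratic growth around a minimizer in a known ball, and their lower bounds hold at interior objectives of the class.

*(a) Exact minimax error.* For every non-degenerate sequence $(M_k)$, every norm in which derivatives are measured, and every dimension, we find the local asymptotic minimax error, including its constant (Theorems 1 and 2). For example, for analytic objectives with $M_k=M\omega^kk!$ in the Euclidean norm, it is

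$$\frac{\sigma^2\omega^2(\operatorname{tr}H^{-1})^2}{4}\cdot\frac{\log^2n}{n}.$$

A Newton-type SF algorithm with lattice Cauchy perturbations attains it.

*(b) Uniqueness of the optimal length distribution.* If an algorithm attains the constant and its rescaled perturbation lengths have a limiting distribution, that distribution is lattice Cauchy (Theorem 3). An averaged version holds without assuming a limit.

*(c) Light tails lose the rate.* Suppose the rescaled perturbations of an algorithm have a limit with no atom at zero, and with bounded support or Gaussian or exponential tails. Then the algorithm loses an unbounded factor, however it processes its measurements (Theorem 4).

*(d) The price of truncation.* For gradient estimation from i.i.d. perturbations at a single scale, we characterize the monotone radial dampings of the Cauchy density that keep the optimal rate. Over Gevrey classes we also find the exact orders for Gaussian and truncated Cauchy perturbations (Theorem 5).

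**Comparison to related works.** Fabian [7] showed that higher-order differences give a mean-squared error exponent arbitrarily close to $1$. For finite smoothness $\beta$, the minimax order $n^{-(\beta-1)/\beta}$ is due to Chen [4] and to Polyak and Tsybakov [19]. Its dependence on the dimension is studied in [1, 2, 17, 25], and [2] also gives upper bounds for infinitely smooth functions. Hessian-dependent complexities are studied in [24] for quadratics, and further in [26]. We know of no earlier exact minimax constant, or characterization of the optimal perturbations, for the classes considered here.

The perturbation distribution has been optimized within SPSA [20], and minimax properties of finite differences are studied in [16]. The closest precursor of our design is Fabian's Chebyshev design for difference formulas of fixed order [8]. The lattice Cauchy distribution can be viewed as its infinite-order analogue.

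Several of our tools are classical:

- the Riesz–Boas differentiation formula and Bernstein's inequality [3, Ch. 11];
- Elfving-type duality [6];
- the van Trees identity [9];
- the theorems of Ingham [11] and Levinson [14, Ch. VII].

The fact that bias can be made negligible at no first-order cost in variance is familiar from non-sequential estimation of analytic functions [10].

Section 2 describes the estimator and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the constants in examples, and Section 6 concludes.

## 2 SF gradient estimation with lattice Cauchy perturbations

We write $|\cdot|$ for the Euclidean norm and $\operatorname{sinc}t=(\sin t)/t$. Smoothness is measured in an arbitrary fixed norm $\|\cdot\|$ on $\mathbb R^d$. Fix $c_0\ge1$ such that $|v|/c_0\le\|v\|\le c_0|v|$.

**Definition 1 (Lattice Cauchy distribution).** This distribution assigns probability $p_j$ to the point $t_j$, where

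$$t_j=\left(j+\tfrac12\right)\pi,\qquad p_j=\frac{2}{t_j^2}=\frac{8}{\pi^2(2j+1)^2},\qquad j=0,1,2,\dots$$

Its mass beyond $r$ is asymptotic to $2/(\pi r)$, exactly as for the absolute value of a standard Cauchy variable.

The functions $\sin(t_jz)$ form an orthogonal basis of $L^2[0,1]$. Expanding $z$ in this basis shows that

$$\Lambda(z):=\sum_{j\ge0}(-1)^jp_j\sin(t_jz)\quad\text{equals } z \text{ for } |z|\le1.\tag{2}$$

On the whole line, $\Lambda$ is the $1$-Lipschitz triangle wave of period $4$. Taking $z=1$ confirms that $\sum_jp_j=1$.

The next proposition turns (2) into a differentiation rule. The same rule works for every order of smoothness.

**Proposition 1.** *Let $\chi$ be the characteristic function of a symmetric random variable $Z$ with $|Z|\le\eta\le1/2$. Let $g\in C^\infty(\mathbb R)$ have bounded derivatives of every order at least two, and suppose that $\sum_jp_j|\chi(t_j)|\,(|g(t_j)|+|g(-t_j)|)<\infty$. Put*

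$$\mathcal Dg=\sum_{j\ge0}(-1)^jp_j\,\chi(t_j)\,\frac{g(t_j)-g(-t_j)}2 .$$

*Then, for every $k\ge2$,*

$$|\mathcal Dg-g'(0)|\le2k\,(1-\eta)^{-k}\sup|g^{(k)}|.$$

*Proof.* For $g(t)=e^{izt}$ we have $\mathcal Dg-g'(0)=iD(z)$, where $D(z)=\mathbb E\Lambda(z+Z)-z$. The function $D$ is $2$-Lipschitz and vanishes on $[-s,s]$, with $s=1-\eta$.

Let $\Psi(z)=iD(z)/(iz)^k$. It vanishes on $[-s,s]$ and satisfies $|\Psi|\le2|z|^{1-k}$ and $|\Psi'|\le2(k+1)|z|^{-k}$. Define $\psi$ by $\int\psi(t)e^{izt}dt=\Psi(z)$. The Cauchy–Schwarz inequality with weight $1+t^2$, followed by Plancherel's theorem, gives

$$\Big(\int|\psi|\Big)^2\le\frac12\int\big(|\Psi|^2+|\Psi'|^2\big)\le\Big(4+\tfrac43(k+1)^2\Big)s^{-2k}\le4k^2s^{-2k}.$$

By Fourier inversion, $\mathcal Dg-g'(0)=\int g^{(k)}\psi$ for $g\in C_c^\infty$.

For general $g$, apply this identity to $g(t)\varphi(t/R)$, where $\varphi\in C_c^\infty$ equals $1$ near zero. The function $g$ grows at most quadratically and $g'$ at most linearly. Hence the $k$-th derivative of the product is bounded uniformly in $R\ge1$, and it converges pointwise to $g^{(k)}$ as $R\to\infty$. Dominated convergence on both sides completes the proof. ∎

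The directions of the perturbations are governed by the following norm.

**Definition 2.** For a $d\times d$ matrix $A$, let

$$\nu(A)=\min\Big\{\sum_i|a_i|\,\|v_i\|:\ A=\sum_ia_iv_i^T\Big\}=\max\Big\{\operatorname{tr}(A\Gamma^T):\ |\Gamma v|\le\|v\|\ \text{for all } v\Big\}.\tag{3}$$

The two expressions agree because the set of admissible $\Gamma\in\mathbb R^{d\times d}$ is the polar of the convex hull of $\{av^T:|a|=\|v\|=1\}$. For the Euclidean norm and positive definite $A$, we have $\nu(A)=\operatorname{tr}A$, and $\Gamma=I$ is a maximizer.

By Carathéodory's theorem we can write, with at most $d^2+1$ terms,

$$A=\nu(A)\sum_iq_i\,a_iv_i^T,\qquad q_i>0,\quad\sum_iq_i=1,\quad|a_i|=\|v_i\|=1.\tag{4}$$

Given a budget $N$, a smoothing parameter $\delta$ and a cutoff $J$, we estimate $A\nabla f(x)$ by

$$G(x,N)=\nu(A)\sum_iq_ia_i\sum_{j=0}^J(-1)^jp_j\,\chi(t_j)\,\frac{\bar F(x+\delta t_jv_i)-\bar F(x-\delta t_jv_i)}{2\delta}.\tag{5}$$

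Each $\bar F(x\pm\delta t_jv_i)$ is an average of $\lceil Nq_ip_j/2\rceil$ fresh measurements. Thus (5) is a balanced SF estimator with signed weights. The direction has distribution $q$, the length is lattice Cauchy, and the sampling is stratified. The estimator uses at most $N+2(d^2+1)(J+1)$ measurements.

---

**Algorithm 1: Lattice Cauchy Smoothed Functional (LCSF) algorithm**

**Input:** a sufficiently large budget $n$, a smoothing parameter $\delta$, and the constants $\sigma,B,\mu$ of Section 3.

Set $L=\log n$, $r=L^{-2}$, $\ell=\lceil L\rceil$, $J=\lceil\sqrt n\rceil$ and $\chi(t)=\operatorname{sinc}^4(t/(4L))$.

1. *Pilot point.* Let $\hat f(x)$ be the median of $2\lceil8L\rceil+1$ averages, each of $\lceil4\sigma^2r^{-8}\rceil$ measurements at $x$. Let $x_1$ minimize $\hat f$ over an $r^2$-net of $\{|x|\le B\}$ with $O(r^{-2d})$ points.

2. *Pilot Hessian.* Form the symmetric matrix
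$$\hat H_{ij}=r^{-2}\big[\hat f(x_1+re_i+re_j)-\hat f(x_1+re_i)-\hat f(x_1+re_j)+\hat f(x_1)\big].$$
Raise any eigenvalue below $\mu/2$ to $\mu/2$. Decompose $A=\hat H^{-1}$ as in (4).

3. *Newton steps.* Put $N_k=\lceil n/L^2\rceil$ for $k<\ell$ and $N_\ell=\lfloor n-2n/L\rfloor$. For $k=1,\dots,\ell$, let $x_{k+1}$ be the Euclidean projection of $x_k-G(x_k,N_k)$ onto $\{|x-x_1|\le r\}$.

**Output:** $\hat x_n=x_{\ell+1}$.

---

**Motivation for damping the weights.** The perturbations in [18] are truncated so that the moments in a Taylor expansion exist. Proposition 1 needs no such expansion. The factor $\chi$ makes the series converge for objectives of quadratic growth. It is the characteristic function of a sum of four uniform variables, with $\eta=1/L$. Since $J\to\infty$, the sampling distribution keeps its Cauchy tail in the limit.

## 3 Convergence results

### 3.1 The exact asymptotic error

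Fix $B,\mu,\sigma>0$ and any sequence of finite numbers $(M_k)_{k\ge2}$ with $\inf_kM_k^{1/k}>0$.

**Assumption 1.** The function $f$ is infinitely differentiable, and $|D^kf(x)[v,\dots,v]|\le M_k\|v\|^k$ for all $x,v\in\mathbb R^d$ and $k\ge2$.

**Assumption 2.** There is a point $x_f$ with $|x_f|\le B$ such that $f(x)-f(x_f)\ge\frac\mu2\min\{|x-x_f|^2,1\}$ for all $x$.

**Assumption 3.** The $k$-th measurement is $f(X_k)+\sigma\zeta_k$. Given the past and $X_k$, the variable $\zeta_k$ has mean zero and variance at most one.

Let $\mathcal F$ be the class of functions satisfying Assumptions 1 and 2, and put $H_f=\nabla^2f(x_f)\succeq\mu I$. Members of $\mathcal F$ may have many local minima. By *Gaussian noise* we mean that the $\zeta_k$ are independent standard normal variables.

Define

$$\epsilon_n=\frac\sigma{\sqrt n},\qquad\tau_n=\inf_{k\ge2}\Big(\frac{M_k}{\epsilon_n}\Big)^{1/k}.\tag{6}$$

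The number $\tau_n$ is the highest frequency at which Assumption 1 allows a sine wave of amplitude $\epsilon_n$. It is bounded away from zero for large $n$. Since every $M_k$ is finite, $\tau_n=n^{o(1)}$.

Let $k_n$ be the least $k\ge2$ with $(M_k/\epsilon_n)^{1/k}\le(1+1/n)\tau_n$. Then $k_n\to\infty$, because $\tau_n=n^{o(1)}$. Consequently,

$$\lambda_n:=\big(k_n^2M_{k_n}/\epsilon_n\big)^{1/k_n}\sim\tau_n .$$

**Theorem 1 (AMSE of LCSF).** *Under Assumption 3, run Algorithm 1 with $\delta=(1-1/\log n)/\lambda_n$. For large $n$ it uses at most $n$ measurements, and uniformly over $f\in\mathcal F$,*

$$\mathbb E_f|\hat x_n-x_f|^2\le(1+o(1))\,\frac{\sigma^2\tau_n^2}{n}\,\nu(H_f^{-1})^2 .$$

*Proof.* See Section 4.1. ∎

We call $f_0\in\mathcal F$ *interior* if it satisfies Assumption 1 with bounds $\kappa M_k$ for some $\kappa<1$, and Assumption 2 with some $\mu'>\mu$ and with $|x_{f_0}|<B$.

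Fix an interior $f_0$, and write $x^*=x_{f_0}$ and $H=H_{f_0}$. For a sequence of algorithms, one for each budget $n$, define the normalized local error

$$\mathcal R_n(R)=\sup\Big\{\frac{\mathbb E_f|\hat x_n-x_f|^2}{\epsilon_n^2\tau_n^2}:\ f\in\mathcal F,\ \sup|f-f_0|\le R\epsilon_n\Big\}.$$

The algorithms may know $f_0$ and may query anywhere in $\mathbb R^d$.

**Theorem 2 (Matching lower bound).** *Under Gaussian noise, for every interior $f_0$ and every sequence of algorithms,*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(R)\ge\nu(H^{-1})^2 .$$

*Proof.* See Section 4.2. ∎

### 3.2 Necessity of heavy tails

A sequence of algorithms is *efficient at $f_0$* if $\limsup_n\mathcal R_n(R)\le\nu(H^{-1})^2$ for every $R$. LCSF is efficient at every interior $f_0$. Indeed, if $f\in\mathcal F$ and $\sup|f-f_0|\to0$, then quadratic growth gives $x_f\to x^*$, and the bound on third derivatives gives $H_f\to H$.

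Let $\Gamma$ be any maximizer in (3) for $A=H^{-1}$. For the Euclidean norm one can take $\Gamma=I$. Let $\hat P_n$ be the empirical distribution of the $n$ rescaled lengths $\tau_n|\Gamma(X_k-x^*)|$.

**Theorem 3 (Uniqueness).** *Assume Gaussian noise, and let a sequence of algorithms be efficient at an interior $f_0$.*

*(a) There are probability distributions $\Pi_n$ on $\{f\in\mathcal F:\sup|f-f_0|\le\epsilon_n\log n\}$ such that, when $f$ is drawn from $\Pi_n$, the mean of $\hat P_n$ converges weakly to the lattice Cauchy distribution.*

*(b) Suppose that, under $f_0$ itself, $\hat P_n$ converges weakly in probability to a non-random distribution on $[0,\infty]$. Then that distribution is lattice Cauchy.*

*Proof.* See Section 4.3. ∎

The limit does not depend on the dimension, the Hessian or the sequence $(M_k)$. These affect only the scale and the directions of the perturbations.

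We next ask for the optimal rate alone. Call a random vector $u$ *light-tailed* if

$$\int_1^\infty\frac1{r^2}\log\frac1{\mathbb P(|u|\ge r)}\,dr=\infty.\tag{7}$$

Every bounded vector is light-tailed, and so is every vector with a finite exponential moment.

**Theorem 4 (Light tails lose the rate).** *Assume Gaussian noise and let $f_0$ be interior. Suppose there are numbers $\delta_n>0$ such that, under $f_0$, the empirical distribution of $(X_k-x^*)/\delta_n$, $k\le n$, converges weakly in probability to the distribution of a light-tailed vector $u$ with $\mathbb P(u=0)=0$. Then*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(R)=\infty .$$

*Proof.* See Section 4.4. ∎

**Remark 1 (Comparing with GSF, RDSA and SPSA).** Consider a scheme that queries $x_k\pm\delta_ku_k$, where the $u_k$ are i.i.d. Gaussian, spherical, Bernoulli or truncated Cauchy. Suppose that $\delta_k$ is slowly varying and that $(x_k-x^*)/\delta_k\to0$ in probability. Then Theorem 4 applies. No choice of step-sizes, kernel weights or averaging gives such a scheme the optimal rate.

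### 3.3 The price of truncation

To compare fixed distributions quantitatively, we isolate the gradient estimation step. Let $\mathcal B$ be the class of functions that satisfy Assumption 1 and $|f|\le1$.

Draw $u_1,\dots,u_n$ independently from a distribution $h$, and measure $f$ at the points $\delta u_k$ with Gaussian noise. Define

$$\mathcal E_n(h)=\inf_{\delta>0}\ \inf_{\hat g}\ \sup_{f\in\mathcal B}\ \mathbb E_f|\hat g-\nabla f(0)|^2,$$

where $\hat g$ ranges over all estimators, linear or not. Thus $h$ is used at one optimally chosen scale.

**Theorem 5.** *The constants implied below do not depend on $n$.*

*(a) Suppose $h$ has a density bounded below by a positive multiple of $(1+|u|^2)^{-(d+1)/2}e^{-w(|u|)}$, where $w\ge0$ is non-decreasing and $\int_1^\infty w(r)r^{-2}dr<\infty$. Then $\mathcal E_n(h)\asymp\tau_n^2/n$.*

*(b) If $h$ is light-tailed, then $n\,\mathcal E_n(h)/\tau_n^2\to\infty$.*

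*(c) Let $M_k=M\omega^k(k!)^\alpha$, with $M,\omega>0$ and $\alpha\ge0$. Then*

$$\mathcal E_n(h)\asymp\frac{\tau_n^2}{n}\times\begin{cases}1&\text{for the multivariate Cauchy density},\\(\log n)^{d/2}&\text{for the standard Gaussian density},\\(\log n)^{d}&\text{for the Cauchy density truncated to the unit ball}.\end{cases}$$

*The last line holds for every density on the unit ball that is bounded above and away from zero.*

*Proof.* See Section 4.5. ∎

**Remark 2 (Comparing with TCSF).** Damp the Cauchy density by a factor $e^{-w(|u|)}$, where $w$ is non-decreasing with values in $[0,\infty]$. Then $\mathbb P(|u|\ge r)\le Ce^{-w(r)}$. By parts (a) and (b), the optimal rate survives if and only if $\int_1^\infty w(r)r^{-2}dr<\infty$.

In the setting of part (c), Cauchy perturbations beat Gaussian ones by an unbounded factor, and truncation reverses that order. All functions used in the lower bounds are odd. The lower bounds therefore persist if the estimator also receives $f(0)$ and measurements at the points $-\delta u_k$.

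## 4 Convergence proofs

The letters $C,c$ denote positive constants that do not depend on $n$ or on the choice of $f$ within its class.

We repeatedly use one consequence of Proposition 1. Let $f$ satisfy Assumption 1, let $\|v\|\le1$ and $0<\delta\le(1-\eta)/\lambda_n$, and put $g(t)=f(x+\delta tv)$. Whenever the summability condition holds, the choice $k=k_n$ gives

$$|\mathcal Dg-\delta\,v^T\nabla f(x)|\le2k_nM_{k_n}\lambda_n^{-k_n}=2\epsilon_n/k_n.\tag{8}$$

### 4.1 Proof of Theorem 1

**Lemma 1.** *With the parameters of Theorem 1, the following hold conditionally on the past, uniformly over $f\in\mathcal F$ and $|x|\le B+1$:*

$$|\mathbb EG(x,N)-A\nabla f(x)|\le\nu(A)\,o(\epsilon_n\tau_n),\qquad\mathbb E|G(x,N)-\mathbb EG(x,N)|^2\le\frac{\nu(A)^2\sigma^2}{N\delta^2}.$$

*Proof.* Without the cutoff $J$, equations (4) and (8) bound the bias by $2\nu(A)\epsilon_n/(k_n\delta)$. This is $\nu(A)\,o(\epsilon_n\tau_n)$, since $k_n\to\infty$ and $1/\delta\sim\tau_n$.

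We have $|\nabla f(x)|\le C$ and $\delta\le C$, so the mean of the $j$-th difference quotient in (5) is at most $Ct_j^2$ in absolute value. The terms with $j>J$ therefore contribute at most

$$C\nu(A)\sum_{j>J}p_j(4L/t_j)^4t_j^2\le C\nu(A)L^4J^{-3}=\nu(A)\,o(\epsilon_n\tau_n).$$

The noise terms are martingale differences, and $|\chi|\le1$. Hence the variance is at most

$$\nu(A)^2\sum_{i,j}\frac{q_i^2p_j^2}{4\delta^2}\cdot\frac{2\sigma^2}{Nq_ip_j/2}\le\frac{\nu(A)^2\sigma^2}{N\delta^2}.\qquad∎$$

*Proof of Theorem 1.* The pilot uses $L^{O(1)}$ measurements. The Newton steps use at most $n-n/L+O(L\sqrt n)$. The total is at most $n$ for large $n$.

By Chebyshev's inequality, each pilot average errs by more than $r^4$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, each median errs by more than $r^4$ with probability at most $n^{-2}$. So all pilot values are accurate to $r^4$ outside an event of probability $L^{O(1)}n^{-2}$. That event contributes $o(1/n)$ to the mean-squared error, because $|\hat x_n-x_f|\le2B+1$.

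Condition on an accurate pilot. Some net point has value at most $f(x_f)+Cr^4$, and hence so does $x_1$, with a larger $C$. Assumption 2 gives $|x_1-x_f|\le Cr^2\le r$. The bound on third derivatives gives $\hat H=H_f+O(r)$. It follows that $\nu(A)=(1+O(r))\,\nu(H_f^{-1})$ and that

$$|x-A\nabla f(x)-x_f|\le Cr\,|x-x_f|\qquad\text{whenever }|x-x_1|\le r .$$

Let $E_k$ be the conditional root mean-squared error of $x_k$. The projection does not increase the distance to $x_f$. Lemma 1 and Minkowski's inequality give

$$E_{k+1}\le CrE_k+\frac{\nu(A)\sigma}{\delta\sqrt{N_k}}+o(\epsilon_n\tau_n).$$

Iterating up to $k=\ell-1$ yields $E_\ell\le(Cr)^{\ell-1}+CL\epsilon_n\tau_n\le CL\epsilon_n\tau_n$. In the last step, $rL\to0$ and $N_\ell\sim n$, so

$$E_{\ell+1}\le(\nu(A)+o(1))\,\epsilon_n\tau_n.$$

Finally, $\nu(H_f^{-1})$ is bounded above and away from zero on $\mathcal F$, so the estimate is uniform. ∎

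### 4.2 Proof of Theorem 2

Let $\mathcal T$ be the linear space of smooth functions $g:\mathbb R^d\to\mathbb R$ for which there are $c_g<\infty$ and $s<1$ with

$$|D^kg(u)[v,\dots,v]|\le c_g\,s^k\|v\|^k\qquad\text{for all } k\ge0,\ u,\ v.$$

Bernstein's inequality [3, Ch. 11] states that an entire function of exponential type at most $a$, bounded by $c$ on the real line, has $k$-th derivative bounded there by $ca^k$. So a bounded smooth $g$ belongs to $\mathcal T$ if, for a fixed $s<1$, every map $t\mapsto g(u+tv)$ is entire of type at most $s\|v\|$.

**Lemma 2.** *Let $g$ range over a bounded subset of a finite-dimensional subspace of $\mathcal T$. Put $e(x)=\epsilon_ng(\tau_n(x-x^*))$ and $f=f_0+e$. For large $n$, the function $e$ satisfies Assumption 1 with bounds $(1-\kappa)M_k$, and $f\in\mathcal F$. Moreover, uniformly in $g$,*

$$\frac{x_f-x^*}{\epsilon_n\tau_n}\to-H^{-1}\nabla g(0).$$

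*Proof.* The constants $c_g$ and $s$ can be chosen uniformly. The $k$-th derivative of $e$ is bounded by $c_gs^k\epsilon_n\tau_n^k$, and (6) gives $\epsilon_n\tau_n^k\le M_k$. This proves the first claim for all $k$ with $c_gs^k\le1-\kappa$. For the finitely many remaining $k$, it follows from $\epsilon_n\tau_n^k\to0$. The same limit shows that $e$, $\nabla e$ and $\nabla^2e$ tend to zero uniformly.

Since $H\succeq\mu'I$, we have $\nabla^2f\succeq\mu I$ on a fixed small ball around $x^*$ for large $n$. Also, for all $x$,

$$f(x)-f(x^*)\ge\tfrac{\mu'}2\min\{|x-x^*|^2,1\}-2\sup|e| .$$

Hence $f$ has a global minimizer $x_f$, and $x_f\to x^*$. Assumption 2 follows from strong convexity inside the ball, and from this inequality outside it.

Finally, $0=\nabla f(x_f)=\nabla e(x^*)+\bar H(x_f-x^*)$, where the averaged Hessian $\bar H$ tends to $H$. ∎

The next lemma reduces an arbitrary sequential algorithm to an SF estimator, described by a sampling distribution $Q_n$ and a weight function $K_n$.

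Fix $g_1,\dots,g_m\in\mathcal T$ and $a>0$. Draw $\theta_1,\dots,\theta_m$ independently from the density $\rho(t)=a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, and run the algorithm on

$$f_\theta(x)=f_0(x)+\epsilon_n\sum_i\theta_i\,g_i(\tau_n(x-x^*)).$$

Put $U_k=\tau_n(X_k-x^*)$, and let $Q_n$ be the average over $k\le n$ of the distributions of $U_k$. Put $R=a\sum_i\sup|g_i|$.

**Lemma 3.** *Assume Gaussian noise. For large $n$ with $\mathcal R_n(R)<\infty$, there are $V_n\le\sqrt{\mathcal R_n(R)}+o(1)$ and $K_n:\mathbb R^d\to\mathbb R^d$ such that*

$$\int|K_n|^2dQ_n\le V_n^2,\qquad\Big|\int K_ng_i\,dQ_n-H^{-1}\nabla g_i(0)\Big|\le\frac{\pi V_n}{a}\quad(i\le m).$$

*Moreover, events determined by the data whose probability tends to zero under $f_0$ also have probability tending to zero in this experiment.*

*Proof.* Define

$$W=\frac{\hat x_n-x^*}{\epsilon_n\tau_n}+H^{-1}\sum_i\theta_i\nabla g_i(0),\qquad V_n^2=\mathbb E|W|^2 .$$

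Lemma 2 gives the bound on $V_n$.

For $g\in L^2(Q_n)$, put $S(g)=n^{-1/2}\sum_k\zeta_kg(U_k)$. The summands are martingale differences, so $\mathbb ES(g)^2=\int g^2dQ_n$. The Riesz representation theorem, applied to each coordinate of $W$, gives a function $K_n$ with $\int|K_n|^2dQ_n\le V_n^2$ and

$$\int K_ng\,dQ_n=-\mathbb E[W\,S(g)]\qquad\text{for all } g\in L^2(Q_n).$$

The rules by which the algorithm chooses its queries do not depend on $\theta$. The derivative of the log-likelihood in $\theta_i$ is therefore $S(g_i)$. Integrate by parts in $\theta_i$ with the data held fixed. Since $\rho(\pm a)=0$, we obtain the van Trees identity

$$\mathbb E\Big[W\Big(S(g_i)+\frac{\rho'(\theta_i)}{\rho(\theta_i)}\Big)\Big]=-H^{-1}\nabla g_i(0).$$

We have $\int\rho'^2/\rho=\pi^2/a^2$, so the Cauchy–Schwarz inequality gives the stated bound.

For the last claim, the likelihood ratio of $f_\theta$ to $f_0$ has second moment at most $e^{R^2}$ under $f_0$. This follows by conditioning successively on the past. ∎

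*Proof of Theorem 2.* Write $\nu=\nu(H^{-1})$, let $\Gamma$ be a maximizer in (3), and define

$$\Phi(u)=\operatorname{sinc}(|\Gamma u|)\,\Gamma u .$$

Then $|\Phi(u)|=\big|\sin|\Gamma u|\big|\le1$, and the Jacobian of $\Phi$ at zero is $\Gamma$.

The function $\operatorname{sinc}\sqrt y$ is entire in $y$, and $|\Gamma(u+tv)|^2$ is a quadratic in $t$ with leading coefficient $|\Gamma v|^2$. So each component of $\Phi(u+tv)$ is entire in $t$, of type at most $|\Gamma v|\le\|v\|$. Thus $g_i(u)=\Phi_i(su)$ belongs to $\mathcal T$ for $0<s<1$.

Apply Lemma 3 to $g_1,\dots,g_d$. Take the $i$-th coordinate of the $i$-th inequality and sum over $i$. Since $\sum_ie_i^TH^{-1}\nabla g_i(0)=s\operatorname{tr}(H^{-1}\Gamma^T)=s\nu$, we get

$$s\nu\le\int K_n(u)^T\Phi(su)\,dQ_n(u)+\frac{d\pi V_n}a\le\Big(1+\frac{d\pi}a\Big)V_n .$$

Let $n\to\infty$, then $a\to\infty$, and then $s\to1$. ∎

### 4.3 Proof of Theorem 3

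Consider the components of $\Phi(su)\operatorname{sinc}(\vartheta|u|)$, for rational $s>0$ and $\vartheta\ge0$ with $s+c_0\vartheta<1$. They form a countable subset of $\mathcal T$. Enumerate them, and apply Lemma 3 to the first $m$, with $a=m$. For each fixed $m$, efficiency gives $\limsup_nV_n\le\nu$.

Now let $m=m_n\to\infty$ sufficiently slowly, and let $\Pi_n$ be the resulting distribution of $f_\theta$. It has the required support. For all such $s$ and $\vartheta$,

$$\limsup_n\int|K_n|^2dQ_n\le\nu^2,\qquad\int K_n(u)^T\Phi(su)\operatorname{sinc}(\vartheta|u|)\,dQ_n(u)\to s\nu.\tag{9}$$

*Tightness.* By (9) and the Cauchy–Schwarz inequality, $\liminf_n\int\operatorname{sinc}^2(\vartheta|u|)\,dQ_n\ge s^2$. For $\vartheta>0$ this implies

$$\limsup_nQ_n(|u|\ge2/\vartheta)\le\tfrac43(1-s^2).$$

We may take $s$ arbitrarily close to $1$, so $(Q_n)$ is tight.

*Identification of the limit.* Take $\vartheta=0$ in (9) and expand the square to obtain

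$$\limsup_n\int|K_n(u)-\nu\Phi(su)|^2dQ_n(u)\le2\nu^2(1-s).$$

Let $Q$ be a subsequential limit of $Q_n$, and let $Y=|\Gamma u|$ with $u\sim Q$. Observe that $\Phi(su)^T\Phi(zu)=\sin(sY)\sin(zY)$. Apply (9) with a rational $z\in(0,1)$ in place of $s$, and replace $K_n$ by $\nu\Phi(s\,\cdot)$ using the last display. This gives

$$\big|\mathbb E[\sin(sY)\sin(zY)]-z\big|\le\sqrt{2(1-s)} .$$

Letting $s\to1$ and using continuity in $z$, we find

$$\mathbb E[\sin Y\,\sin(zY)]=z\qquad(0\le z\le1).$$

At $z=1$ this forces $\sin^2Y=1$ almost surely, so $Y$ takes values in $\{t_j\}$. The identity now reads

$$\sum_j(-1)^j\,\mathbb P(Y=t_j)\sin(t_jz)=z.$$

By (2) and orthogonality, $\mathbb P(Y=t_j)=p_j$. This holds for every subsequential limit, which proves (a).

For (b), let $P$ be the assumed limit. For each fixed $m$, the last claim of Lemma 3 shows that the mean of $\hat P_n$ in the corresponding experiment also converges to $P$. Weak convergence on $[0,\infty]$ is metrizable, so $m_n$ can be chosen slowly enough to preserve this convergence. Part (a) then identifies $P$. ∎

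### 4.4 Proof of Theorem 4

We use the following form of Levinson's theorem [14, Ch. VII]. *Let $\gamma$ be a finite complex measure on $\mathbb R$ such that*

$$\int_1^\infty\frac1{r^2}\log\frac1{|\gamma|([r,\infty))}\,dr=\infty .$$

*If the Fourier transform of $\gamma$ vanishes on an interval of positive length, then $\gamma=0$.*

**Lemma 4.** *Let $u$ be light-tailed and $0<b<\infty$. There is no constant $C$ such that*

$$|\nabla g(0)|^2\le C\,\mathbb E\,g(bu)^2\qquad\text{for all odd } g\in\mathcal T.\tag{10}$$

*Proof.* Suppose that (10) holds. Let $P$ be the symmetrized distribution of the first coordinate of $bu$. Apply (10) to combinations of the functions $\sin(zt)$ of that coordinate, with $|z|<1/c_0$.

The functional $g\mapsto g'(0)$ is then bounded on their span in $L^2(P)$. It is represented by an odd function $K\in L^2(P)$. Thus

$$\int e^{izt}K(t)\,dP(t)=iz\qquad(|z|<1/c_0).\tag{11}$$

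Take a non-zero smooth $\varphi$ supported in $[-1,1]$, and put $\gamma=(KP)*\varphi+\varphi'$. Its Fourier transform is the difference of the two sides of (11), multiplied by the transform of $\varphi$. So it vanishes on an interval. For $r>1$, the Cauchy–Schwarz inequality gives

$$|\gamma|([r,\infty))\le C\,\mathbb P(b|u|\ge r-1)^{1/2}.$$

By (7) and Levinson's theorem, $\gamma=0$. The transform of $\varphi$ has isolated zeros, so (11) holds for all real $z$. This is impossible, because its left side is bounded. ∎

*Proof of Theorem 4.* Suppose that the limit is finite, and call it $V^2$. Since $\mathcal R_n(R)$ is monotone in $R$, there is a subsequence along which $\limsup\mathcal R_n(R)\le V^2$ for every $R$. We may also assume that $b_n=\tau_n\delta_n$ converges to some $b\in[0,\infty]$.

Lemma 3, with a single function $g$, gives

$$|H^{-1}\nabla g(0)|\le(V+o(1))\Big[\Big(\int g^2dQ_n\Big)^{1/2}+\frac\pi a\Big].$$

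By the last claim of that lemma, $Q_n$ is the distribution of $b_nu^{(n)}$, where $u^{(n)}$ converges in distribution to $u$.

If $0<b<\infty$, then $\int g^2dQ_n\to\mathbb Eg(bu)^2$. Letting $a\to\infty$ contradicts Lemma 4.

If $b\in\{0,\infty\}$, use the odd function

$$g_*(u)=\sin\Big(\frac{e_1^Tu}{3c_0}\Big)\operatorname{sinc}\Big(\frac{|u|}{3c_0}\Big)\in\mathcal T .$$

It vanishes at zero and at infinity. Since $\mathbb P(u=0)=0$, we get $\int g_*^2dQ_n\to0$. Letting $a\to\infty$ gives $\nabla g_*(0)=0$, which is false. ∎

### 4.5 Proof of Theorem 5

#### Upper bounds

**Lemma 5.** *Let $\chi$ be as in Proposition 1, with $\eta=1/2$, and put $\lambda=2c_0\lambda_n$. There is $K:\mathbb R^d\to\mathbb R^d$ such that*

$$|K(u)|\le C(1+|u|)^{-d-1}\sup_{j:\,t_j\ge|u|}|\chi(t_j)|$$

*and, for all $f\in\mathcal B$,*

$$\Big|\lambda\int K(u)f(u/\lambda)\,du-\nabla f(0)\Big|\le C\lambda\epsilon_n .$$

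*The constants do not depend on $\chi$.*

*Proof.* Let $v$ be uniform on the Euclidean unit sphere, and let $a$ be independent and uniform on $[1/2,1]$. Apply (8) to $g(t)=f(atv/\lambda)$, multiply by $\frac{4d}3\lambda v$, and average. Since $\mathbb E[a\,vv^T]=\frac3{4d}I$, the second inequality follows with

$$K(u)=\frac{4d}3\,\frac u{|u|}\sum_j(-1)^jp_j\,\chi(t_j)\,\pi_j(u),$$

where $\pi_j$ is the density of $at_jv$.

This density is supported on $t_j/2\le|u|\le t_j$ and is at most $Ct_j^{-d}$. At a given $u$, at most $C(1+|u|)$ terms are non-zero. Each has $p_j\pi_j(u)\le C(1+|u|)^{-d-2}$. This gives the first inequality. ∎

Put $h_b(u)=b^{-d}h(u/b)$, and measure at scale $\delta=b/\lambda$. Denote the measurements by $F_k$ and set

$$\hat g=\frac\lambda n\sum_{k=1}^nF_k\,\frac{K(bu_k)}{h_b(bu_k)} .$$

Since $|f|\le1$, Lemma 5 gives

$$\mathbb E|\hat g-\nabla f(0)|^2\le C\,\frac{\tau_n^2}n\Big(1+\int\frac{|K|^2}{h_b}\Big).\tag{12}$$

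*Part (a).* We follow Ingham's construction [11]. For integers $i\ge1$, let $r_i=\inf\{r\ge1:w(r)\ge i\}$, which may be infinite. Then

$$\sum_i\frac1{r_i}\le\int_1^\infty\frac{w(r)}{r^2}\,dr<\infty.$$

Choose $i_0$ with $\sum_{i\ge i_0}e/r_i\le1/2$. Let $Z$ be the sum of independent uniform variables on $[-e/r_i,e/r_i]$, for $i\ge i_0$.

For $t\ge1$, each factor $\operatorname{sinc}(et/r_i)$ with $i\le w(t)$ has modulus at most $1/e$. Hence $|\chi(t)|\le e^{i_0-w(t)}$, and so $|K|\le Ch$. Now (12) with $b=1$ gives the upper bound. The choice $w=0$ covers the Cauchy case of (c).

*Part (c).* Take $m=\lceil\log n\rceil$ and $\chi(t)=\operatorname{sinc}^m(t/2m)$. For $t\ge4m$ we have $|\chi(t)|\le2^{-m}=o(\epsilon_n)$. We may therefore set $K=0$ outside $|u|\le4m$, and (12) remains valid.

For $0\le x\le2$ we have $\sup_{y\ge x}|\operatorname{sinc}y|\le e^{-x^2/6}$. Consequently,

$$|K(u)|^2\le C(1+|u|)^{-2d-2}e^{-|u|^2/(12m)} .$$

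For the Gaussian density take $b=\sqrt{6m}$. For a density on the unit ball take $b=4m$. In each case $\int|K|^2/h_b\le Cb^d$, which gives the stated orders.

#### Lower bounds

Suppose that $f_\pm(x)=\pm\epsilon_ng(\lambda x)$ belong to $\mathcal B$, and put $b=\lambda\delta$. The Kullback–Leibler divergence between the two data distributions is $2\,\mathbb Eg(bu)^2$. The two-point method [23, Ch. 2] gives, for every estimator,

$$\max_\pm\mathbb E_{f_\pm}|\hat g-\nabla f_\pm(0)|^2\ge\tfrac14\,\epsilon_n^2\lambda^2\,|\nabla g(0)|^2\exp\big(-2\,\mathbb Eg(bu)^2\big).\tag{13}$$

*Parts (a) and (b).* Take $\lambda=\tau_n$. By the first paragraph of the proof of Lemma 2, every fixed $g\in\mathcal T$ is admissible for large $n$. The choice $g=g_*$ gives $\mathcal E_n(h)\ge c\tau_n^2/n$ for every $h$. This completes (a).

Suppose that (b) fails. Choose a subsequence, and scales $\delta_n$, along which the error is $O(\tau_n^2/n)$ and $b_n=\tau_n\delta_n\to b\in[0,\infty]$. Applying (13) to all multiples of $g$ gives

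$$|\nabla g(0)|^2\le C\lim_n\mathbb Eg(b_nu)^2$$

whenever the limit exists, with $C$ independent of $g$. For $0<b<\infty$ this contradicts Lemma 4. For $b\in\{0,\infty\}$ it fails for $g_*$.

*Part (c).* Write $L=\log n$. Put $\beta(m)=\sqrt m/8$ in the Gaussian case, and $\beta(m)=m$ in the case of the unit ball. In the rest of this proof, $u_1,\dots,u_d$ are the coordinates of $u$.

**Lemma 6.** *For large $n$ and every $b>0$, there is an odd function $g$, entire of type at most $2\sqrt d\,|v|$ along every line with direction $v$, such that*

$$\sup|g|\le n^{1/4},\qquad\mathbb Eg(bu)^2\le C,\qquad|\nabla g(0)|^2\ge c\,\beta(L)^d .$$

*The constants do not depend on $b$.*

*Proof.* If $b\le L^{-d}$, take $g=L^d\sin u_1$.

Otherwise put $\bar D=\max\{1,\beta(L)/b\}$, so that $\bar D\le L^{d+1}$. Let $m$ be the largest odd integer not exceeding $L/(8(d+1)\log(2\bar D))$. Put $D=\max\{1,\beta(m)/b\}$. Then

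$$\bar D\ge D\ge\bar D\,\frac{\beta(m)}{\beta(L)},\qquad\frac{\beta(m)}{\beta(L)}\ge\frac mL\ge\frac c{\log(2\bar D)} .$$

It follows that

$$D^2\beta(m)^d\ge c\,\beta(L)^d\,\frac{\bar D^2}{\log^{d+2}(2\bar D)}\ge c\,\beta(L)^d.$$

It therefore suffices to meet the other requirements with $|\nabla g(0)|^2=D^2\beta(m)^d$.

If $D=1$, take $g=\beta(m)^{d/2}\sin u_1\prod_{i=1}^d\operatorname{sinc}u_i$. Since $h$ is bounded and $b\ge\beta(m)$, we have $\mathbb Eg(bu)^2\le Cb^{-d}\int g^2\le C$.

If $D>1$, then $Db=\beta(m)$. Let $T_m$ be the Chebyshev polynomial of degree $m$. Put $y=D\sin(t/m)$, and define

$$\phi_1(t)=\frac{T_m(y)^2}{my},\qquad\phi_i(t)=\frac{T_m(y)}{my}\ \ (i\ge2),\qquad g(u)=\beta(m)^{d/2}\prod_{i=1}^d\phi_i(u_i).$$

As $m$ is odd, each $\phi_i$ is a trigonometric polynomial of type at most $2$, and $g$ is odd. From $|T_m'(0)|=m$ we get $|\nabla g(0)|^2=D^2\beta(m)^d$.

Recall that $|T_m(y)|\le\min\{1,m|y|\}$ for $|y|\le1$, and $|T_m(y)|\le(2|y|)^m$ for $|y|\ge1$. Hence

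$$\sup|g|\le L^{d/2}(2D)^{m(d+1)}\le L^{d/2}n^{1/8}\le n^{1/4}.$$

For $|t|\le m/D$ we have $2D|t|/(\pi m)\le|y|\le1$. Thus $|\phi_i(t)|\le\min\{1,\pi/(2D|t|)\}$ there, and

$$\int_{|t|\le m/D}\phi_i(t)^2dt\le2\pi/D .$$

In the case of the unit ball, $|bu_i|\le m/D$ always. So $\mathbb Eg(bu)^2\le C\beta(m)^d(Db)^{-d}=C$.

In the Gaussian case, we also use $|\phi_i(t)|\le(2D|t|/m)^{2m}$ for $|t|>m/D$, and $\mathbb Eu_i^{4m}\le(4m)^{2m}$. These give

$$\mathbb E\phi_i(bu_i)^2\le\frac C{Db}+\Big(\frac{2Db}m\Big)^{4m}(4m)^{2m}=\frac C{\beta(m)}+16^{-m}\le\frac{C}{\beta(m)} .$$

Independence of the coordinates completes the proof. ∎

Finally, put

$$\lambda=\frac1{2c_0\sqrt d}\,\inf_{k\ge2}\big(M_kn^{1/4}/\sigma\big)^{1/k}.$$

For any scale $\delta$, take $g$ from Lemma 6 with $b=\lambda\delta$. By Bernstein's inequality, $f_\pm\in\mathcal B$ for large $n$. For the sequences in part (c), formula (14) below shows that $\lambda\asymp\tau_n$. Now (13) gives $\mathcal E_n(h)\ge c\,\beta(L)^d\tau_n^2/n$. ∎

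## 5 Examples

**Smoothness classes.** Let $M_k=M\omega^k(k!)^\alpha$. By Stirling's formula,

$$(M_kt)^{1/k}=(1+o(1))\,\omega\,(k/e)^\alpha\,t^{1/k}\qquad(k\to\infty).$$

Bounded values of $k$ are irrelevant as $t\to\infty$. For $\alpha>0$ the right side is minimized near $k=(\log t)/\alpha$. Hence

$$\inf_{k\ge2}(M_kt)^{1/k}\sim\omega\Big(\frac{\log t}\alpha\Big)^\alpha\qquad(t\to\infty),\tag{14}$$

where the right side is read as $\omega$ when $\alpha=0$. With $\nu=\nu(H^{-1})$, Theorems 1 and 2 give the following values.

| Class | $M_k$ | Local asymptotic minimax error |
|---|---|---|
| Band-limited | $M\omega^k$ | $\sigma^2\omega^2\nu^2/n$ |
| Analytic | $M\omega^kk!$ | $\sigma^2\omega^2\nu^2\log^2n/(4n)$ |
| Gevrey | $M\omega^k(k!)^\alpha$ | $\sigma^2\omega^2\nu^2\big(\log n/(2\alpha)\big)^{2\alpha}/n$ |

**Directions.** Each classical choice of directions attains the minimum in (3) for one way of measuring smoothness.

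| Norm | $\nu(H^{-1})$ | Optimal directions | A maximizer $\Gamma$ |
|---|---|---|---|
| $\ell_2$ | $\operatorname{tr}H^{-1}$ | Eigenvectors of $H$; also the sphere (RDSA) if $H\propto I$ | $I$ |
| $\ell_1$ | $\sum_i\lvert H^{-1}e_i\rvert$ | Coordinate vectors (Kiefer–Wolfowitz) | $H^{-1}$ with columns normalized |
| $\ell_\infty$, $H$ diagonal | $(\operatorname{tr}H^{-2})^{1/2}$ | Independent signs (SPSA) | $H^{-1}/(\operatorname{tr}H^{-2})^{1/2}$ |

In each row, the decomposition along the listed directions and the listed $\Gamma$ give the same value in (3), which proves that both are optimal. In the last row, the decomposition is $H^{-1}=\mathbb E[(H^{-1}\Delta)\Delta^T]$ for a vector $\Delta$ of independent signs.

**Rastrigin's function.** One of the benchmarks in [18] is

$$f_0(x)=\sum_i\big(x_i^2+10-10\cos2\pi x_i\big).$$

It is interior for the Euclidean norm, with $M_k=11(2\pi)^k$ and $\mu=1$. Here $\tau_n=2\pi$ for large $n$, and $H=(2+40\pi^2)I$. The local asymptotic minimax error in this class is

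$$\frac{\pi^2\sigma^2d^2}{(1+20\pi^2)^2\,n}.$$

In the sense of Theorem 3, an efficient algorithm must query at distances $1/4,\ 3/4,\ 5/4,\dots$ from the minimizer, with frequencies of about $0.811,\ 0.090,\ 0.032,\dots$

## 6 Conclusions and future work

For infinitely smooth objectives with known derivative bounds and quadratic growth, we found the smallest local asymptotic mean-squared error of noisy zeroth-order optimization under Gaussian noise, in every fixed dimension. Lattice Cauchy perturbation lengths attain it and are forced by it. Light-tailed perturbations lose an unbounded factor, whose order we computed for single-scale gradient estimation over Gevrey classes.

The results are asymptotic, and the pilot search has a cost that is exponential in $d$. They do not cover finite smoothness, including the three-derivative setting of [18], where the bias is not negligible. It remains to determine the cost of adapting to unknown bounds $M_k$, and the exact constant when queries are confined to a bounded set.
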